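# A short derivation of the efficient influence function for treatment initiation within a time window

Claude

*Autonomous unpublished manuscript*

## Summary

A treatment that may start at any time can be evaluated by confining its initiation to a time window and computing the resulting risk of death. Martinussen, Knudsen and Rytgaard (2026) gave the efficient influence function of this risk in a right-censored illness–death model. We give a simpler, self-contained proof of their theorem. It rests on one exact identity, obtained from the product rule, for the difference between the risks under two arbitrary laws. The influence function can be read from the identity, so no point-mass calculus or chain rule is needed. The resulting formula has one term per transition and holds at every time point. It agrees with the original expression after two corrections to the latter. The same identity yields the limit distribution of the one-step estimator and, with baseline covariates, its exact second-order remainder.

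*Keywords:* Duhamel equation, efficient influence function, illness–death model, one-step estimator, stochastic intervention.

## 1 Introduction

When treatment starts during follow-up, its effect on survival can be described by altering the hazard of initiation while keeping the hazards of death fixed. Martinussen et al. (2026), hereafter MKR, study the intervention that confines initiation to a window around a chosen time. Their main result, Theorem 3.1, is the efficient influence function (EIF) of the resulting risk.

Their derivation splits the risk into three functionals, two of which involve an unknown normalizing constant. It then applies the differentiation rules of Kennedy (2022) to influence functions for the three cumulative hazards. One of these building blocks is a point mass at the treatment time, and so is only formal in continuous time. The algebra that assembles the pieces is not displayed, and the remainder of the one-step estimator needs a further calculation.

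Several related interventions have been analysed. Zhao et al. (2026) obtain the EIF when the initiation hazard is multiplied by a known function. Deng et al. (2026) let each transition of a multistate model take its hazard from one of two treatment arms. Their EIF is a weighted sum of changes in prognosis integrated against martingales, a form that also appears below. Neither result covers the window intervention, whose hazard is unbounded and depends on the natural hazard at later times. Closest to our technique, Rytgaard et al. (2022) use the Duhamel equation (Gill and Johansen, 1990) to represent a second-order remainder.

We use an exact comparison of this kind to obtain the EIF itself. For two laws $P$ and $\bar P$ of the data, we exhibit a function $D(\bar P,P)$ such that the risk $\psi$ satisfies
$$
\psi(\bar P)-\psi(P)=\int D(\bar P,P)\,d(\bar P-P).
$$
Letting $\bar P$ tend to $P$ shows that $D(P,P)$ is the EIF. This is Carathéodory's description of a derivative (Kuhn, 1991). Exact identities have served related purposes in van der Laan (1995), for linear parameters in convex models, and in the finite-difference calculus of Jordan et al. (2022).

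The argument uses the product rule, the definition of a hazard and dominated convergence. It needs no building-block influence functions, no distinction between times before, in and after the window, and no projection or martingale representation theorem. Our theorems are numbered as in MKR, and we make explicit the regularity conditions they require.

## 2 The window intervention in the illness–death setting

### 2.1 Preamble

The states are 0 (untreated), 1 (treated) and 2 (dead), and everyone starts in state 0. Let $U$, $T$ and $C$ be the times of treatment, death and censoring. On $[0,\tau]$ we observe
$$
O=\{T\wedge C,\ U\wedge T\wedge C,\ \delta_1=I(U\le T\wedge C),\ \delta_2=I(T\le C)\}.
$$
The transition hazards are $\alpha_{01}(s)$, $\alpha_{02}(s)$ and $\alpha_{12}(r|u)$, where $u$ is the treatment time. Their integrals are denoted by $A_{jk}$, and
$$
S_{0j}=e^{-A_{0j}},\qquad S_0=S_{01}S_{02},\qquad S_1(r|u)=e^{-A_{12}(r|u)}.
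$$
Censoring has a hazard in each state, with survival functions $K(s)$ in state 0 and $K(r|u)$ from entry into state 1. Integrals from $u$ to $r$ are zero when $u\ge r$, so that $S_1(r|u)=1$ in that case.

We assume coarsening at random (Tsiatis, 2006), so the $\alpha_{jk}$ are also the hazards of the observed transitions. All hazards are unrestricted. Write $N_{jk}$ and $Y_j$ for the observed counting and at-risk processes, and $dM_{jk}=dN_{jk}-Y_j\,dA_{jk}$.

A bar marks a quantity computed from a second set of hazards, and $\Delta_{jk}=A_{jk}-\bar A_{jk}$. Since a hazard is an event density divided by an at-risk probability, under $P$ we have
$$
\begin{aligned}
E\{d\bar M_{0j}(s)\}&=S_0(s)K(s)\,d\Delta_{0j}(s),\\
P(\delta_1=1,\ U\in du)&=S_0(u)K(u)\,dA_{01}(u),\\
E\{d\bar M_{12}(r|U)\mid\delta_1=1,U=u\}&=S_1(r|u)K(r|u)\,d\Delta_{12}(r|u).
\end{aligned}\tag{1}
$$

### 2.2 Rewriting the estimand

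Fix $t\le\tau$ and a window with endpoints $u_-=0\vee(u^*-b)$ and $u_+=\tau\wedge(u^*+b)$. The intervention replaces $\alpha_{01}$ by the hazard of the density
$$
\tilde g(u)=I(u_-<u\le u_+)\,S_{01}(u)\alpha_{01}(u)/c,\qquad c=S_{01}(u_-)-S_{01}(u_+).
$$
The estimand $\psi$ is the resulting probability of death by time $t$. We put $\theta=1-\psi$.

The intervened process can be generated by first drawing a planned treatment time $u$ from $\tilde g$. Given $u$, the probability of surviving beyond $t$ is $S_{02}(u\wedge t)S_1(t|u)$. Therefore, with
$$
p(s)=S_{01}(s)S_{02}(s\wedge t),\qquad m(u)=I(u_-<u\le u_+)S_1(t|u),\qquad V(s)=\frac1{p(s)}\int_s^{u_+}p\,m\,dA_{01},
$$
we have, whatever the position of $t$ relative to the window,
$$
c\,\theta=\int_0^{u_+}p\,m\,dA_{01}=V(0).\tag{2}
$$
Note that $0\le V\le1$, and that $p=S_0$ on $[0,t]$.

Throughout, we assume that $c>0$, that $S_0(u_+)K(u_+)>0$, and that $S_1(t|u)K(t|u)>0$ for $u$ in the window. These conditions say that the intervention is defined and that no denominator below vanishes.

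## 3 Treat near time point $u^*$

We use the standard definition of the EIF in a nonparametric model (van der Vaart, 1998, §25.3). It is the unique $D\in L_2^0(P)$ such that $\psi(P_\varepsilon)$ has derivative $E(hD)$ at $\varepsilon=0$ along the paths $dP_\varepsilon=(1+\varepsilon h)\,dP$. Here $h$ ranges over a dense linear space of bounded scores in $L_2^0(P)$.

Define
$$
v(s)=I(s\le u_+)S_{01}(u_+)-I(s\le u_-)S_{01}(u_-),\qquad
Z=\delta_1m(U)\int_U^t\frac{dM_{12}(r|U)}{S_1(r|U)K(r|U)}.
$$

**Theorem 3.1.** *The efficient influence function of $\psi$ is*
$$
D=\frac1c\left[\int_0^{u_+}\{p(V-m)+\theta v\}\frac{dM_{01}}{S_0K}+\int_0^{t\wedge u_+}\frac{V\,dM_{02}}{K}+\frac{Z}{K(U)}\right],\tag{3}
$$
*provided that this has finite variance.*

The Appendix contains the proof. It also verifies that (3) equals the expression in MKR's Theorem 3.1 once two corrections are made to that expression.

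1. The double integral in their $D^*_{\eta_t}$ needs the factor $1/c$.
2. The first integral in their $D^*_{\mu_t}$ must extend to $u_+$ rather than $t\wedge u_+$. This matters only when $t$ lies inside the window.

### 3.1 Efficient estimation of the risk

Let $\mathbb P_n$ be the empirical measure of $n$ independent copies of $O$, and mark estimated quantities by $n$. As in MKR, $A_{01}^n$ and $A_{02}^n$ are Nelson–Aalen estimators, while $A_{12}^n(r|u)$ and $K_n(r|u)$ come from a separate training sample. The estimator $K_n(s)$ may use the training sample and the times and types of exit from state 0.

Estimated survival functions are product integrals, and those for state 0 enter integrands through their left limits. The usual alternative conventions for state 0 differ by $O_p(n^{-1})$. The one-step estimator is $\hat\psi=\psi_n+\mathbb P_nD_n$.

We measure estimation error by
$$
r_n^2=E\{\delta_1(m_n-m)^2(U)+(Z_n-Z)^2\},\qquad k_n=\sup_{s\le u_+}|K_n(s)-K(s)|,
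$$
where the expectation is over a new observation. Consistency of the nuisance estimators means that $r_n+k_n=o_p(1)$. Finally, put
$$
b_n(u)=m_n(u)\int_u^t\frac{K_n-K}{K_n}(r|u)\,\frac{S_1}{S_1^n}(r|u)\,d(A_{12}^n-A_{12})(r|u).
$$

**Theorem 3.2.** *Suppose that $E(D^2)<\infty$, that the nuisance estimators are consistent, that $r_nk_n=o_p(n^{-1/2})$, and that*
$$
\int b_nS_0^n\,dA_{01}^n=o_p(n^{-1/2}).\tag{4}
$$
*Then $\hat\psi-\psi=\mathbb P_nD+o_p(n^{-1/2})$. Hence $n^{1/2}(\hat\psi-\psi)$ is asymptotically normal with mean zero and variance $E(D^2)$. The sample variance of $D_n$ is consistent for $E(D^2)$.*

Condition (4) is the rate condition of MKR, who do not specify how $K(s)$ is estimated. The condition on $r_nk_n$ holds automatically for the Kaplan–Meier estimator. A remark after the proof shows that it cannot be dropped for an arbitrary estimator.

## 4 Setting with baseline covariates

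Now let the hazards, the intervention and the assumptions of Section 2 be conditional on baseline covariates $L$. Write $\psi(L)$ and $D(L)$ for the conditional versions of $\psi$ and (3). The estimand becomes $\psi=E\{\psi(L)\}$, and we put $\phi=\psi(L)+D(L)$.

**Theorem 4.1.** *If $\phi$ has finite variance, then $\phi-\psi$ is the efficient influence function of $\psi$.*

Let bars now denote estimates from a separate training sample, so that the one-step estimator is $\mathbb P_n\bar\phi$. Write $\langle f\rangle=f/\bar f-1$ for a relative error.

**Theorem 4.2.** *Suppose that $\|\bar\phi-\phi\|_{L_2(P)}=o_p(1)$ and that $R_n=E(\bar\phi)-\psi$ is $o_p(n^{-1/2})$. Then the conclusions of Theorem 3.2 hold for $\mathbb P_n\bar\phi$, with influence function $\phi-\psi$. Moreover,*
$$
R_n=E\left[\frac{\rho(L)+\{\bar c(L)-c(L)\}\{\bar\psi(L)-\psi(L)\}}{\bar c(L)}\right],\tag{5}
$$
*where, suppressing $L$,*
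$$
\begin{aligned}
\rho={}&\int_0^{u_+}\Big\{p(\bar V-\bar m)\langle KS_0/p\rangle+\bar\theta\bar v\,\frac{S_{01}}{\bar S_{01}}\langle KS_{02}\rangle\Big\}d\Delta_{01}
+\int_0^{t\wedge u_+}p\bar V\langle K\rangle\,d\Delta_{02}\\
&+\int_0^{u_+}p(u)\bar m(u)\int_u^t\frac{S_1}{\bar S_1}(r|u)\,\langle K(u)K(r|u)\rangle\,d\Delta_{12}(r|u)\,dA_{01}(u).
\end{aligned}
$$

Formula (5) replaces the list of error products in MKR, which they note is not exhaustive. Each term of $\rho$ pairs errors from different nuisance components. The other term in (5) can be nonzero when $\alpha_{01}$ alone is wrong, so it must be controlled in addition to the products in that list.

## 5 Concluding remarks

The estimand has two parts: the prognosis $V(0)$, which solves a backward equation, and the normalizing constant $c$. Pairing the backward equation under one law with the forward equation under another gives the difference of the prognoses exactly. The constant contributes only the term $\theta v$ in (3). Because the comparison is exact, it can be used with a perturbed law to find the EIF and with a fitted law to find the remainder.

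We have considered only the statistical functional. Its causal interpretation rests on the assumptions discussed by MKR.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Deng, Y., Wei, H., Zeng, D., Song, R. and Zhou, X.-H. (2026). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18**, 1501–1555.

Jordan, M. I., Wang, Y. and Zhou, A. (2022). Data-driven influence functions for optimization-based causal inference. arXiv:2208.13701.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Kuhn, S. (1991). The derivative à la Carathéodory. *Amer. Math. Monthly* **98**, 40–44.

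Martinussen, T., Knudsen, M. B. and Rytgaard, H. (2026). Debiased inference for stochastic treatment interventions with survival outcomes. arXiv:2605.31130.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Ann. Statist.* **50**, 2469–2491.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli* **1**, 335–341.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhao, Z., Ying, A. and Xu, R. (2026). Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348.

## Appendix

All four theorems follow from one identity.

**Lemma A.1.** *For any two sets of hazards, with $w=p(\bar V-\bar m)+\bar\theta\bar vS_{01}/\bar S_{01}$,*
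$$
c(\psi-\bar\psi)=\int_0^{u_+}w\,d\Delta_{01}+\int_0^{t\wedge u_+}p\bar V\,d\Delta_{02}
+\int_0^{u_+}p(u)\bar m(u)\int_u^t\frac{S_1}{\bar S_1}(r|u)\,d\Delta_{12}(r|u)\,dA_{01}(u).
$$

*Proof.* Let $I_t(s)=I(s\le t)$. By the definitions of $p$ and $V$,
$$
dp=-p\,(dA_{01}+I_t\,dA_{02}),\qquad d\bar V=(\bar V-\bar m)\,d\bar A_{01}+I_t\bar V\,d\bar A_{02}.
$$
The product rule gives
$$
-d(p\bar V)=p(\bar V-\bar m)\,d\Delta_{01}+I_t\,p\bar V\,d\Delta_{02}+p\,\bar m\,dA_{01}.
$$
Integrate over $[0,u_+]$, using $\bar V(0)=\bar c\bar\theta$ and $\bar V(u_+)=0$, and subtract (2):
$$
\bar c\bar\theta-c\theta=\int_0^{u_+}p(\bar V-\bar m)\,d\Delta_{01}+\int_0^{t\wedge u_+}p\bar V\,d\Delta_{02}+\int_0^{u_+}p(\bar m-m)\,dA_{01}.
$$
Any two survival functions satisfy $d(S/\bar S)=-(S/\bar S)\,d(A-\bar A)$, which integrates to Duhamel's equation $\bar S(s)-S(s)=\bar S(s)\int_0^s(S/\bar S)\,d(A-\bar A)$. Applied to $S_1(\cdot|u)$, and to $S_{01}$ at the two ends of the window, it yields
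$$
\bar m(u)-m(u)=\bar m(u)\int_u^t\frac{S_1}{\bar S_1}(r|u)\,d\Delta_{12}(r|u),\qquad
c-\bar c=\int_0^{u_+}\bar v\,\frac{S_{01}}{\bar S_{01}}\,d\Delta_{01}.\tag{6}
$$
Substitute these into $c(\psi-\bar\psi)=(\bar c\bar\theta-c\theta)+\bar\theta(c-\bar c)$. $\square$

For use with estimators, note that the proof is unchanged if one of the two sets of cumulative hazards has jumps, provided that its two state-0 hazards do not jump together. Survival functions are then product integrals. Left limits are taken for $p$ in the integrals defining $V$ and $\theta$, and for unbarred survival functions in the integrands of the lemma.

### Proof of Theorem 3.1

Let $h$ be bounded with mean zero, and let $\bar P=P_\varepsilon$. Divide each integrand in Lemma A.1 by the corresponding at-risk probability in (1), and define
$$
D(\bar P,P)=\frac1c\left[\int_0^{u_+}\frac{w\,d\bar M_{01}}{S_0K}+\int_0^{t\wedge u_+}\frac{\bar V\,d\bar M_{02}}{K}
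+\frac{\delta_1\bar m(U)}{K(U)}\int_U^t\frac{d\bar M_{12}(r|U)}{\bar S_1(r|U)K(r|U)}\right].
$$
By (1) and the lemma, its mean under $P$ is $\psi-\bar\psi$. Its mean under $\bar P$ is zero, because the $\bar M_{jk}$ are centred under $\bar P$. Hence, exactly,
$$
\psi(P_\varepsilon)-\psi(P)=\int D(P_\varepsilon,P)\,d(P_\varepsilon-P)=\varepsilon\,E\{h\,D(P_\varepsilon,P)\}.\tag{7}
$$

It remains to let $\varepsilon\to0$. Passing to $P_\varepsilon$ multiplies every event density and every at-risk probability by a factor within $|\varepsilon|\sup|h|$ of one. Each hazard is thus multiplied by a factor tending uniformly to one, and $D(P_\varepsilon,P)\to D(P,P)=D$ almost surely.

This convergence is dominated. For small $\varepsilon$ we have $|d\bar M_{jk}|\le dN_{jk}+2Y_j\,dA_{jk}$. Since $|\bar V-\bar m|\le1$, $|\bar v|\le\bar S_{01}$ and $\bar m(U)\le\bar S_1(r|U)$, the three integrands in the square bracket are bounded in absolute value by
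$$
\frac2{S_{02}K},\qquad\frac1K,\qquad\frac1{K(U)K(r|U)}.
$$
Integrated against either $dN_{jk}$ or $Y_j\,dA_{jk}$, these have means at most 2, 1 and 1. So (7) shows that the derivative is $E(hD)$. As $D\in L_2^0(P)$, it is the EIF. $\square$

### Agreement with the original expression

This comparison is not used in any of the proofs. Put $dB_j=dM_{0j}/(S_0K)$ and $H(s)=S_{01}(s)-S_{01}(u_+)$.

If $t<u_-$, then $\theta=S_{02}(t)$ and $(pV)(s)=\theta H(s\vee u_-)$. The first integrand in (3) vanishes, as does $Z$. Thus $D=S_{02}(t)B_2(t)$, which is MKR's formula.

If $t\ge u_-$, put $x=t\wedge u_+$, $J(s)=I(u_-<s<x)$ and $F(s)=1-S_1(t|s)$. MKR write $\psi=1-S_{02}(u_-)+\mu+\eta$, so that $\mu+\eta=S_{02}(u_-)-\theta$. With the two corrections, $c$ times their expression is
$$
\begin{aligned}
&cS_{02}(u_-)B_2(u_-)+\int JFS_0\,dB_1+\frac Z{K(U)}-\int JFS_0(B_1+B_2)\,dA_{01}-(\mu+\eta)\int v\,dB_1\\
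&+\int_0^{u_+}\Big[S_{01}(u_+)\{S_{02}(u_-)-S_{02}(x)\}-\int_s^{u_+}JS_0\,dA_{02}\Big]dB_1(s)\\
&+\int_0^x\Big[I(s>u_-)H(s)S_{02}(s)-\int_s^{u_+}JHS_{02}\,dA_{02}\Big]dB_2(s).
\end{aligned}
$$
Let $G(s)=p(u_+)+\int_s^{u_+}JS_0(F\,dA_{01}+dA_{02})$. Then
$$
(pV)(s)=p(s\vee u_-)-G(s),\qquad s\le u_+,
$$
since both sides vanish at $u_+$ and have differential $-pm\,dA_{01}$.

Now collect coefficients, using $c=H(u_-)$ and $HS_{02}=S_0-S_{01}(u_+)S_{02}$. For $s<x$, the coefficient of $dB_2(s)$ is $p(s\vee u_-)-G(s)=(pV)(s)$. The coefficient of $dB_1(s)$ is
$$
\{JFS_0+I(s\le u_-)S_0(u_-)\}-G+\theta v.
$$
The term in braces equals $p(s\vee u_-)-(pm)(s)$, so this coefficient is $p(V-m)+\theta v$. Both coefficients agree with (3).

### Proof of Theorem 3.2

We use two standard facts (Andersen et al., 1993, §II.5.2 and Chapter IV). First, the Nelson–Aalen and product-limit estimators are uniformly $n^{1/2}$-consistent on an interval where the at-risk probability is bounded away from zero. Second, by Lenglart's inequality, locally square-integrable martingales tend uniformly to zero in probability if their predictable variations do.

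Let $y_n=\mathbb P_nY_0$, and work on the event $y_n(u_+)>0$, whose probability tends to one. Since $\mathbb P_n\,dN_{0j}=y_n\,dA_{0j}^n$, the first two terms of $D_n$ have sample mean zero. By (1) and (6), given the training sample,
$$
z_n(u):=E(Z_n\mid\delta_1=1,U=u)=m_n(u)-m(u)+b_n(u).
$$
Let $\psi'$ be the estimand evaluated at $(A_{01}^n,A_{02}^n,A_{12})$. Using (2), we obtain
$$
c_n(\hat\psi-\psi)=c_n(\psi'-\psi)+\mathbb P_n\frac{Z_n-\delta_1z_n(U)}{K_n(U)}+\int b_nS_0^n\,dA_{01}^n+\int z_n\Big(\frac{y_n}{K_n}-S_0^n\Big)dA_{01}^n.\tag{8}
$$

For the first term, apply Lemma A.1 with $(A_{01}^n,A_{02}^n,A_{12})$ as the unbarred set and the truth as the barred set. Then $\Delta_{12}=0$ and $d\Delta_{0j}=\mathbb P_n\,dM_{0j}/y_n$. The integrands against $\mathbb P_n\,dM_{0j}$ are predictable and converge uniformly to those in $cD$. By Lenglart's inequality, the term equals $\mathbb P_n\{cD-Z/K(U)\}+o_p(n^{-1/2})$.

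For the second term, condition on the training sample and on the times and types of exit from state 0. The variables $\{Z_n-\delta_1z_n(U)\}/K_n(U)-Z/K(U)$ are then independent and centred, with average second moment $O_p(r_n^2+k_n^2)$. By Chebyshev's inequality, the term equals $\mathbb P_n\{Z/K(U)\}+o_p(n^{-1/2})$.

The third term is $o_p(n^{-1/2})$ by (4). In the fourth, $y_n/K_n-S_0^n$ is uniformly $O_p(k_n+n^{-1/2})$. Also $z_n(u)=E(Z_n-Z\mid\delta_1=1,U=u)$, so Markov's inequality gives
$$
\int|z_n|\,dA_{01}^n\le\mathbb P_n\{\delta_1|z_n(U)|\}/y_n(u_+)=O_p(r_n).
$$
The fourth term is therefore also $o_p(n^{-1/2})$. Since $c_n\to c$ in probability, the expansion follows, and the central limit theorem gives normality.

For the variance it suffices that $\mathbb P_n(D_n-D)^2=o_p(1)$. By Markov's inequality, both $\mathbb P_n(Z_n-Z)^2$ and $\int(m_n-m)^2dA_{01}^n$ are $O_p(r_n^2)$. The former handles the last term of (3). By Lenglart's inequality, $\sup_{s\le u_+}|\int_0^sf\,d(A_{0j}^n-A_{0j})|=o_p(1)$ for every fixed bounded $f$. Hence $V_n$ is uniformly consistent, and the estimated and true integrands $f_n$ and $f$ of $dM_{0j}$ satisfy $\int(f_n-f)^2dA_{0j}^n=o_p(1)$. It follows that the integrals against $dN_{0j}$ converge in empirical mean square, and that their compensators converge uniformly over individuals. $\square$

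**Remark.** Suppose that $t\ge u_+$ and that all denominators are bounded away from zero. With $\lambda=n^{-1/8}$, take
$$
\alpha_{12}^n=\alpha_{12}+\lambda,\qquad K_n(r|u)=K(r|u),\qquad K_n(s)=K(s)e^{-\lambda s}.
$$
These estimators are consistent, and (4) holds because $b_n=0$. Yet the last term of (8) is $-\lambda^2\int u(t-u)\,mS_0\,dA_{01}+o_p(\lambda^2)$, which is of exact order $n^{-1/4}$. Some condition on $K_n(s)$ beyond consistency is therefore needed.

### Proof of Theorem 4.1

Form $D(\bar P,P)$ conditionally on $L$. Then $\bar\psi(L)+D(\bar P,P)$ has mean $\psi$ under $P$ and mean $\bar\psi$ under $\bar P$. So (7) holds with this sum in place of $D(\bar P,P)$, and the sum tends to $\phi$. The dominating variable found above has conditional mean at most a constant times $1/c(L)$.

To avoid a moment condition on $1/c(L)$, use bounded scores that, for some $k$, depend only on $L$ on the set $\{c(L)<1/k\}$. They form a dense linear subspace of $L_2^0(P)$. On that set the conditional law is unperturbed and the sum equals $\phi$. Off it, the dominating variable is integrable. The derivative is thus $E(h\phi)=E\{h(\phi-\psi)\}$. $\square$

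### Proof of Theorem 4.2

We have
$$
\mathbb P_n\bar\phi-\psi=(\mathbb P_n-P)\phi+(\mathbb P_n-P)(\bar\phi-\phi)+R_n.
$$
As usual under sample splitting (Kennedy, 2022), condition on the training sample. Chebyshev's inequality makes the middle term $o_p(n^{-1/2})$, and Markov's inequality gives $\mathbb P_n(\bar\phi-\phi)^2=o_p(1)$. This proves the limit statements.

Finally, compute the conditional mean of $\bar D(L)$ by (1) and subtract the identity of Lemma A.1, term by term. The result is
$$
\bar c(L)\,E\{\bar D(L)\mid L\}-c(L)\{\psi(L)-\bar\psi(L)\}=\rho(L).
$$
Substitution into $R_n=E\{\bar\psi(L)-\psi(L)+\bar D(L)\}$ gives (5). $\square$
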